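\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[capitalize]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\crefname{assumption}{Assumption}{Assumptions}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^\mathsf{T}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eqq}{\coloneqq}
\newcommand{\lc}{\ell_{\mathsf c}}
\newcommand{\lr}{\ell_{\mathsf r}}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Step Sizes for Temporal Difference Learning\\ with Random Reshuffling}
\author{Claude}
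\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study TD(0) with linear function approximation when a buffer of $n$ on-policy transitions is replayed in a fresh random order in every epoch. A single TD update can expand distances, and the existing guarantees that apply to this method take step sizes $O(1/n)$. We show that the largest safe step size is $\Theta(\sqrt{1-\gamma})$, where $\gamma$ is the discount factor, with no dependence on the buffer size, the dimension, or the conditioning of the features. Below this threshold, reshuffling attains the contraction rate guaranteed for sampling with replacement. Above it, reshuffling diverges almost surely on a three-state chain on which sampling with replacement converges. We also determine the corresponding threshold for general linear stochastic approximation, and show that iterate averaging gives error $O(n^{-3/2})$ after two epochs. The upper bounds come from a potential function that controls the leave-out stability of all orders at once.
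\end{abstract}

\section{Introduction}

Temporal difference (TD) learning \citep{sutton1988} is the basic method for estimating the value function of a policy. With linear function approximation, a transition consists of a feature vector $\phi\in\R^d$, a reward $r$, and the feature vector $\phi'$ of the next state. TD(0) processes it by setting
\begin{equation}\label{eq:td}
    \theta\leftarrow\theta+\eta\big(r+\gamma\ip{\phi'}{\theta}-\ip{\phi}{\theta}\big)\phi ,
\end{equation}
where $\eta$ is the step size and $\gamma\in[0,1)$ is the discount factor. Transitions are often stored in a buffer and used repeatedly \citep{lin1992}. The method is then an iterative solver, with cost $O(d)$ per step, for the least-squares TD (LSTD) solution of the buffer \citep{bradtke1996}.

When the transitions are drawn from the buffer \emph{with replacement}, the method is well understood \citep{lakshmi2018,prashanth2021}. If the buffer is on-policy and the features have norm at most one, then every step size $\eta<1$ is safe. The other natural scheme is \emph{random reshuffling}, which visits every transition once per epoch in a uniformly random order. It is the default in supervised learning and has been proposed for experience replay \citep{fujita2025}. To our knowledge, it has remained open whether reshuffled TD converges at any step size that does not vanish as the buffer grows.

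The difficulty is that the update in \cref{eq:td} is contractive only in expectation. A transition with $\gamma\ip{\phi'}{\phi}>\norm{\phi}^2$ amplifies the error at every step size, and it has to be offset by the transitions that leave the next state. Partway through an epoch those transitions may already be used up. The rest of the buffer is then off-policy, and off-policy TD can diverge \citep{baird1995,tsitsiklis1997}. Large-step analyses of reshuffled stochastic gradient descent (SGD) \citep{nagaraj2019,liu2026} need every single update to be non-expansive, so they do not apply. Analyses for monotone operators do apply, but they treat an entire epoch as one small step. For example, \citet{das2022} require $\eta=O(\mu/n)$ in our setting, where $\mu$ is the strong monotonicity constant of the mean update.

\subsection{Our results}

Consider any on-policy buffer of $n$ transitions with features of norm at most one. Let $\theta^*$ be its LSTD solution, and let $\sigma^2$ be the variance of the update direction at $\theta^*$. Our main result is the following.

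\begin{theorem*}[informal; see \cref{thm:td}]
If $\eta\le\sqrt{1-\gamma}/170$, then after $T=nK$ steps of reshuffled TD(0),
\[
    \E\norm{\theta_T-\theta^*}^2\le e^{-\eta\mu T}\norm{\theta_0-\theta^*}^2
    +O\Big(1+\frac{\eta}{1-\gamma}\Big)\frac{\eta\sigma^2}{\mu}.
\]
\end{theorem*}

For $\eta=O(1-\gamma)$ this is the standard with-replacement guarantee, up to an absolute constant, for every $n$, $d$ and number of epochs $K$. At the largest step size, the initial error shrinks by a constant factor within $O(n+1/(\mu\sqrt{1-\gamma}))$ steps. The bound of \citet{das2022} needs order $n/\mu^2$ steps. We also give a bound on the average iterate that does not involve $\mu$.

The theorem differs from its with-replacement counterpart in two places, and neither difference can be removed.

\begin{theorem*}[informal; see \cref{thm:diverge,thm:bias}]
There is an on-policy buffer with three states and two features on which reshuffled TD(0) diverges almost surely whenever $C\sqrt{1-\gamma}\le\eta\le1$, for an absolute constant $C$. On a similar buffer, the factor $1+\eta/(1-\gamma)$ above is attained up to a constant.
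\end{theorem*}

Thus the largest step size that is safe on all on-policy buffers is $\Theta(\sqrt{1-\gamma})$ under reshuffling, compared with $\Theta(1)$ under sampling with replacement. Randomness of the order is essential, since a fixed order can diverge at step size $O_\gamma(1/n)$ (\cref{prop:cyclic}).

The upper bound is a special case of a result for general linear stochastic approximation (\cref{thm:general}), in which the component matrices need not be symmetric or monotone. With replacement, the step size is governed by a single variance parameter $\lc$. Under reshuffling, the variance parameter $\lr\ge\lc$ of the \emph{transposed} matrices also matters, and the worst-case threshold is $\Theta(1/\sqrt{\lc\lr})$ (\cref{prop:general}). In particular, we gain a factor of order $n$ in the admissible step size of reshuffled gradient descent-ascent on strongly monotone quadratic games.

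Finally, large steps let reshuffling outperform sampling with replacement after very few epochs. With the other problem parameters fixed, the average iterate of the second epoch has mean squared error $O(n^{-3/2})$ (\cref{thm:avg}). With replacement, the same number of steps leaves error $\Omega(1/n)$ even in dimension one.

\subsection{Overview of techniques}

Without replacement, the next sample is correlated with the current iterate $x$. The resulting bias can be bounded through algorithmic stability, that is, through the change $y_j$ in the iterate when a single sample $j$ is altered \citep{nagaraj2019,sherman2021}. If all updates are non-expansive, then $y_j$ never grows after it is created. In our setting $y_j$ evolves by the same biased recursion as $x$. Its bias depends on the second-order differences $y_{ij}$, whose bias depends on third-order differences, and so on.

We control this whole hierarchy with one potential,
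\[
    V=\sum_{U\subseteq[n]}w^{|U|}\,\E\norm{y_U}^2 ,
\]
where $y_U$ is the iterated leave-out difference over the set $U$, and $y_\emptyset=x$. We compare the drift of each $y_U$ with the drift it would have if \emph{all} $n$ samples were still available. By linearity, every error in this comparison is an inner product with some $y_U$ for which $U\neq\emptyset$. We absorb these errors by letting the weight $w$ decrease from $2W$ to $W$ during the epoch. What remains is the with-replacement drift, with a variance parameter of order $W\lc+\lr/W$. Balancing the two terms gives the threshold $1/\sqrt{\lc\lr}$.

The lower bound uses the fact that a transition never follows itself within an epoch. To second order in $\eta$, this has the effect of reweighting transition $i$ by $1+\frac\eta2\ip{\phi_i}{\phi_i-\gamma\phi_i'}$, which makes the buffer slightly off-policy. We choose a feature that is within $\varepsilon$ of being constant. Per epoch, the on-policy dynamics damp it at rate $O(\eta(\varepsilon^2+1-\gamma))$, while the reweighting amplifies it at rate $\Omega(\eta^2\varepsilon)$. Taking $\varepsilon=\sqrt{1-\gamma}$ gives the result.

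\subsection{Related work}

Finite-time bounds for TD and linear stochastic approximation with independent or Markovian samples are given by \citet{bhandari2018}, \citet{lakshmi2018} and \citet{samsonov2024}, among others. \citet{prashanth2021} analyze sampling with replacement from a fixed buffer. These analyses need the next update to be conditionally unbiased, either exactly or after a short mixing period. Under reshuffling, a used transition stays unavailable until the epoch ends.

For reshuffled SGD, step sizes independent of $n$ are known when each component is smooth and convex \citep{nagaraj2019,mishchenko2020,liu2026,chen2026}. Reshuffling for minimax problems and variational inequalities is studied by \citet{das2022}, \citet{cho2023} and \citet{emmanouilidis2024,emmanouilidis2026}. Where only the average operator is assumed monotone, the guarantees we know of take step sizes $O(1/n)$. After many epochs such step sizes give a last-iterate noise term $\widetilde O(1/(nK^2))$, which we do not improve. Reshuffling can be slower than independent sampling for general linear iterations \citep{lai2020,desa2020}, contrary to a conjecture of \citet{recht2012}. Our lower bound shows that it can break on-policy TD, and locates the step size at which this happens.

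The closest work in terms of assumptions concerns random-order optimization with non-convex losses whose average is strongly convex. \citet{garber2020} use concentration of the Hessians and obtain dimension-dependent bounds. \citet{sherman2021} remove the dimension by combining contraction in expectation with average stability for sampling without replacement. Their stability bound for plain SGD covers a fraction of one pass that is inversely proportional to the condition number. To go further, they either stop updating or resample stored losses. We use the same two ingredients, and for linear updates our potential extends them to complete epochs of the unmodified algorithm. Iterated differences of this kind are classical in variance inequalities \citep{efron1981,houdre1997}, and first-order differences are the basis of stability bounds on generalization \citep{bousquet2002}.

\section{Setup: Linear Stochastic Approximation with Reshuffling}

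We are given matrices $A_1,\dots,A_n\in\R^{d\times d}$ and vectors $b_1,\dots,b_n\in\R^d$, with averages $A$ and $b$. We fix a solution $\theta^*$ of $A\theta^*=b$, which is assumed to exist. From a deterministic point $\theta_0$, the algorithm iterates
\begin{equation}\label{eq:lsa}
    \theta_{t+1}=\theta_t-\eta(A_{i_t}\theta_t-b_{i_t}).
\end{equation}
Under random reshuffling, each consecutive block of $n$ indices is an independent uniformly random permutation of $[n]$, called an epoch. We write
\[
    x_t\eqq\theta_t-\theta^*,\qquad R\eqq\norm{x_0},\qquad
    \xi_i\eqq b_i-A_i\theta^*,\qquad \sigma^2\eqq\frac1n\sum_{i}\norm{\xi_i}^2 .
\]
Then $\sum_i\xi_i=0$ and $x_{t+1}=x_t-\eta(A_{i_t}x_t-\xi_{i_t})$. We let $S\eqq(A+A\T)/2$ and $\mu\eqq\lambda_{\min}(S)$, and for $M\succeq0$ we write $\norm{x}_M^2\eqq\ip{x}{Mx}$.

\begin{assumption}[Column and row variance]\label{ass:var}
For some $0<\lc\le\lr$,
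\[
    \frac1n\sum_{i}A_i\T A_i\preceq\lc S
    \qquad\text{and}\qquad
    \frac1n\sum_{i}A_iA_i\T\preceq\lr S .
\]
\end{assumption}

The assumption implies $S\succeq0$, and it constrains the $A_i$ only through averages. If $\norm{A_i}\le L$ for all $i$ and $\mu>0$, it holds with $\lc=\lr=L^2/\mu$.

TD(0) on a buffer $\{(\phi_i,r_i,\phi_i')\}_{i\le n}$ is the case
\[
    A_i=\phi_i\delta_i\T,\qquad b_i=r_i\phi_i,\qquad\text{where }\delta_i\eqq\phi_i-\gamma\phi_i' .
\]
We denote the feature covariance by $\Sigma\eqq\frac1n\sum_i\phi_i\phi_i\T$, so that $\norm{\theta-\theta^*}_\Sigma^2$ is the mean squared difference between the two value estimates on the buffer.

\begin{assumption}[On-policy buffer]\label{ass:td}
All $\phi_i$ and $\phi_i'$ have norm at most one, and $\frac1n\sum_i\phi_i'(\phi_i')\T\preceq\Sigma$.
\end{assumption}

The matrix inequality holds with equality if every state is entered as often as it is left. It also holds for any buffer of complete episodes, because each next state either is terminal, with zero features, or starts the following transition. A truncated trajectory satisfies it once its last next-state feature is set to zero, as in pathwise LSTD \citep{lazaric2010}. The buffer is fixed throughout, and all expectations are over the order.

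\section{Stability of All Orders Without Replacement}

This section develops the potential and proves that it dissipates. We begin with the with-replacement argument, which is our benchmark.

\subsection{Recap: Contraction in expectation with replacement}

Suppose that the $i_t$ are independent and uniform. For every $u>0$, the first inequality of \cref{ass:var} gives
\[
    \E\big[\norm{x_{t+1}}^2\mid x_t\big]
    \le\norm{x_t}^2-\eta\big(2-(1+u)\eta\lc\big)\norm{x_t}_S^2+(1+1/u)\eta^2\sigma^2 .
\]
If $\mu>0$ and $\eta<2/\lc$, the second moment therefore stays bounded, and it tends to zero geometrically when $\sigma=0$. For $\eta\le1/(2\lc)$, taking $u=1$ yields the standard bounds
\begin{equation}\label{eq:iid}
    \frac1T\sum_{t<T}\E\norm{x_t}_S^2\le\frac{R^2}{\eta T}+2\eta\sigma^2,
    \qquad
    \E\norm{x_T}^2\le e^{-\eta\mu T}R^2+\frac{2\eta\sigma^2}{\mu}.
\end{equation}

\subsection{Leave-out differences}

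For the rest of this section we consider one epoch that starts from a fixed error $x_0$. As is common for random-order problems, we generate the permutation from independent arrival times $\tau_1,\dots,\tau_n$, uniform on $[0,1]$. For $J\subseteq[n]$ and $s\in[0,1]$, let $x^{-J}(s)$ be the error obtained from $x_0$ by processing, in order of arrival, the indices $i\notin J$ with $\tau_i\le s$. The actual run is $x(s)\eqq x^{-\emptyset}(s)$, and $x(1)=x_n$.

\begin{definition}[leave-out differences]
For $U\subseteq[n]$ and $j\notin U$, let
\[
    y_U(s)\eqq\sum_{J\subseteq U}(-1)^{|J|}x^{-J}(s),
    \qquad
    z_{U,j}(s)\eqq\sum_{J\subseteq U}(-1)^{|J|}x^{-(J\cup\{j\})}(s).
\]
\end{definition}

Thus $y_\emptyset=x$, and $y_{\{j\}}$ is the effect of deleting sample $j$. The whole process $z_{U,j}(\cdot)$ is independent of $\tau_j$, and
\begin{equation}\label{eq:zy}
    z_{U,j}=y_U-y_{U\cup\{j\}} .
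\end{equation}
Given a parameter $W\ge1$, we set $w(s)\eqq W(2-s)$ and define
\[
    V(s)\eqq\sum_{U\subseteq[n]}w(s)^{|U|}\,\E\norm{y_U(s)}^2,
    \qquad
    D(s)\eqq\sum_{U\subseteq[n]}w(s)^{|U|}\,\E\norm{y_U(s)}_S^2 .
\]
At time zero all differences with $U\neq\emptyset$ vanish. Hence
\begin{equation}\label{eq:ends}
    V(0)=\norm{x_0}^2,\qquad V(1)\ge\E\norm{x_n}^2,\qquad D(s)\ge\mu V(s).
\end{equation}
We will twice use the following identity, valid for any functions $F_1,\dots,F_n$. It follows by splitting the subsets of $[n]$ according to whether they contain $j$:
\begin{equation}\label{eq:pairing}
    \sum_{j=1}^n\sum_{U\not\ni j}w^{|U|}\Big(F_j(y_U)+wF_j(y_{U\cup\{j\}})\Big)
    =\sum_{U\subseteq[n]}w^{|U|}\sum_{j=1}^nF_j(y_U).
\end{equation}
Our first lemma computes the derivative of the potential exactly.

\begin{lemma}\label{lem:derivative}
Let $\zeta_{U,j}\eqq\eta\xi_j$ if $U=\emptyset$ and $\zeta_{U,j}\eqq0$ otherwise, and let $g_{U,j}\eqq\eta A_jz_{U,j}-\zeta_{U,j}$. Then $V$ is absolutely continuous, and for almost every $s$,
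\[
    V'=\sum_{j=1}^n\sum_{U\not\ni j}w^{|U|}\,
    \E\Big[-2\ip{z_{U,j}}{g_{U,j}}+(1+w)\norm{g_{U,j}}^2-W\norm{y_{U\cup\{j\}}}^2\Big].
\]
\end{lemma}

\begin{proof}
We follow the random sum $\sum_Uw^{|U|}\norm{y_U}^2$ along a path on which the arrival times are distinct. Between arrivals only $w$ changes, so the sum has derivative
\[
    -W\sum_U|U|w^{|U|-1}\norm{y_U}^2=-W\sum_j\sum_{U\not\ni j}w^{|U|}\norm{y_{U\cup\{j\}}}^2 .
\]

Now consider the arrival of $j$, and fix $U\not\ni j$. Before time $\tau_j$, deleting $j$ has no effect. The left limit of the pair $(y_U,y_{U\cup\{j\}})$ is therefore $(z,0)$, where $z\eqq z_{U,j}(\tau_j)$. At time $\tau_j$, every run $x^{-J}$ with $J\subseteq U$ is updated by the same affine map. The constant term $\eta\xi_j$ of this map cancels in the alternating sum unless $U=\emptyset$. Hence $y_U$ becomes $z-g$, where $g\eqq g_{U,j}(\tau_j)$. Since $z_{U,j}$ does not jump, \cref{eq:zy} shows that $y_{U\cup\{j\}}$ becomes $-g$. The total jump of the sum is thus $H_j(\tau_j)$, where
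\[
    H_j(s)\eqq\sum_{U\not\ni j}w(s)^{|U|}\Big(-2\ip{z_{U,j}(s)}{g_{U,j}(s)}+(1+w(s))\norm{g_{U,j}(s)}^2\Big).
\]
The process $H_j(\cdot)$ is bounded and independent of $\tau_j$, so $\E[\mathbf 1\{\tau_j\le s\}H_j(\tau_j)]=\int_0^s\E H_j(u)\,du$. Adding the jumps to the continuous part and taking expectations proves the lemma.
\end{proof}

\subsection{Dissipation of the potential}

In \cref{lem:derivative}, each matrix $A_j$ acts on its own vector $z_{U,j}$, so we cannot yet average the matrices. The next lemma moves them all onto the same vectors. It is the main step of the analysis.

\begin{lemma}\label{lem:dissipation}
Under \cref{ass:var}, for every $\eta>0$ and $W\ge1$, and almost every $s$,
\[
    V'\le-\eta n\Big(2-24W\eta\lc-\frac{3\eta\lr}{W}\Big)D+18W\eta^2n\sigma^2 .
\]
\end{lemma}

\begin{proof}
Fix $j$ and $U\not\ni j$. We abbreviate $y=y_U$, $q=y_{U\cup\{j\}}$ and $B=\eta A_j$, and drop the indices of $z,g,\zeta$. Then $z=y-q$ and $g=By-Bq-\zeta$, so
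\begin{align*}
    -2\ip zg&=-2\ip yg+2\ip qg\\
    &=-2\ip y{By}+2\ip y\zeta+2\ip q{B\T y+g}\\
    &=-2\big(\ip y{By}+w\ip q{Bq}\big)+2\ip y\zeta+2\ip q{B\T y+g+wBq}.
\end{align*}
The last inner product is absorbed by the term that comes from the decreasing weight. Indeed, $2\ip qh-W\norm q^2\le\norm h^2/W$ for every vector $h$, and $w\le2W$. Therefore
\[
    2\ip q{B\T y+g+wBq}-W\norm q^2\le\frac3W\norm{B\T y}^2+\frac3W\norm g^2+6w\norm{Bq}^2 .
\]
The total coefficient of $\norm g^2$ is now $1+w+3/W\le6W$, and $\norm g^2\le3(\norm{By}^2+\norm{Bq}^2+\norm\zeta^2)$. Since $w,W\ge1$, the bracket in \cref{lem:derivative} is at most
\[
    F_j(y)+wF_j(q)+2\ip y\zeta+18W\norm\zeta^2,
\]
where
\[
    F_j(v)\eqq-2\eta\ip v{A_jv}+24W\eta^2\norm{A_jv}^2+\frac{3\eta^2}W\norm{A_j\T v}^2 .
\]

We multiply by $w^{|U|}$ and sum over $j$ and $U\not\ni j$. The terms with $\zeta$ occur only for $U=\emptyset$. They contribute
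\[
    2\eta\Big\langle x,\sum_j\xi_j\Big\rangle+18W\eta^2n\sigma^2=18W\eta^2n\sigma^2 .
\]
For the remaining terms we apply \cref{eq:pairing}. By \cref{ass:var},
\[
    \sum_{j=1}^nF_j(v)\le-\eta n\Big(2-24W\eta\lc-\frac{3\eta\lr}W\Big)\norm v_S^2
    \qquad\text{for all }v .
\]
Taking expectations completes the proof.
\end{proof}

\section{TD Learning with Random Reshuffling}

We now derive the convergence guarantees, first for general linear systems and then for TD. The last subsection treats iterate averaging.

\subsection{General linear systems}

\begin{theorem}\label{thm:general}
Under \cref{ass:var}, let $\eta\le1/(60\sqrt{\lc\lr})$ and $W\eqq1+6\eta\lr$. For every integer $K\ge1$ and $T=nK$, random reshuffling satisfies
\[
    \frac1T\sum_{t<T}\E\norm{x_t}_S^2\le\frac{2R^2}{\eta T}+36W\eta\sigma^2 .
\]
If $\mu>0$, then also
\[
    \E\norm{x_T}^2\le e^{-\eta\mu T}R^2+\frac{18W\eta\sigma^2}\mu .
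\]
\end{theorem}

\begin{proof}
Our choice of $W$ gives $3\eta\lr/W\le1/2$. Since $\lc\le\lr$, we also have
\[
    24W\eta\lc=24\eta\lc+144\eta^2\lc\lr\le\frac{24}{60}+\frac{144}{3600}<\frac12 .
\]
Conditionally on the starting point of any epoch, \cref{lem:dissipation} therefore yields
\begin{equation}\label{eq:ode}
    V'\le-\eta nD+18W\eta^2n\sigma^2 .
\end{equation}
Suppose that $\mu>0$. By \cref{eq:ends} and Gr\"onwall's inequality, epoch $k$ satisfies
\[
    \E\norm{x_{kn}}^2\le e^{-\eta\mu n}\,\E\norm{x_{(k-1)n}}^2+(1-e^{-\eta\mu n})\frac{18W\eta\sigma^2}\mu .
\]
Iterating over $k$ proves the second claim.

For the first claim, let $\mathcal D_k$ be the value of $\int_0^1D(s)\,ds$ in epoch $k$, averaged over the starting point of that epoch. Integrating \cref{eq:ode} gives
\begin{equation}\label{eq:epoch}
    \mathcal D_k\le\frac{\E\norm{x_{(k-1)n}}^2-\E\norm{x_{kn}}^2}{\eta n}+18W\eta\sigma^2 .
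\end{equation}
The arrival times cut $[0,1]$ into $n+1$ intervals. Their lengths have mean $1/(n+1)$ and are independent of the permutation. Keeping only the term $U=\emptyset$ of $D$, we get
\[
    \mathcal D_k\ge\frac1{n+1}\sum_{t=(k-1)n}^{kn}\E\norm{x_t}_S^2 .
\]
The claim follows by summing \cref{eq:epoch} over $k\le K$ and using $n+1\le2n$.
\end{proof}

If $\norm{A_i}\le L$ and $\mu>0$, the theorem recovers \cref{eq:iid} up to absolute constants for all $\eta\le\mu/(60L^2)$. This covers gradient descent-ascent on strongly monotone quadratic games, for which \citet{das2022} require $\eta=O(\mu/(nL^2))$. It also covers SGD on strongly convex sums of non-convex quadratics.

\subsection{On-policy TD}

For TD, the two variance parameters differ by a factor of the order of the horizon $1/(1-\gamma)$. The lower bounds on $S$ in the next proof are standard \citep{tsitsiklis1997,liu2021}.

\begin{lemma}\label{lem:td}
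Under \cref{ass:td}, we have $S\succeq(1-\gamma)\Sigma$, a solution $\theta^*$ exists, and \cref{ass:var} holds with $\lc=2$ and $\lr=4/(1-\gamma)$.
\end{lemma}

\begin{proof}
Fix $x$, and put $u_i=\ip{\phi_i}x$ and $v_i=\ip{\phi_i'}x$. Then $\sum_iv_i^2\le\sum_iu_i^2$ and $\ip x{Sx}=\frac1n\sum_iu_i(u_i-\gamma v_i)$. The Cauchy--Schwarz inequality gives $S\succeq(1-\gamma)\Sigma$. In particular, $A$ maps the range of $\Sigma$ injectively into itself. This range contains $b$, so $\theta^*$ exists.

The identity $2u(u-\gamma v)=(u-\gamma v)^2+u^2-\gamma^2v^2$ gives the column bound,
\[
    \frac1n\sum_i\norm{A_ix}^2\le\frac1n\sum_i(u_i-\gamma v_i)^2\le2\norm x_S^2 .
\]
For the row bound, $\norm{\delta_i}\le2$ gives $\frac1n\sum_i\norm{A_i\T x}^2\le4\norm x_\Sigma^2\le\frac4{1-\gamma}\norm x_S^2$.
\end{proof}

\begin{theorem}\label{thm:td}
Under \cref{ass:td}, run reshuffled TD(0) for $T=nK$ steps with $\eta\le\sqrt{1-\gamma}/170$, and let $\bar\theta\eqq\frac1T\sum_{t<T}\theta_t$. Then
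\[
    \E\norm{\bar\theta-\theta^*}_\Sigma^2\le\frac{2R^2}{(1-\gamma)\eta T}
    +36\Big(1+\frac{24\eta}{1-\gamma}\Big)\frac{\eta\sigma^2}{1-\gamma}.
\]
If $\Sigma\succ0$, then $\mu\ge(1-\gamma)\lambda_{\min}(\Sigma)>0$ and
\[
    \E\norm{\theta_T-\theta^*}^2\le e^{-\eta\mu T}R^2
    +18\Big(1+\frac{24\eta}{1-\gamma}\Big)\frac{\eta\sigma^2}\mu .
\]
\end{theorem}

\begin{proof}
By \cref{lem:td} and $60\sqrt8<170$, we may apply \cref{thm:general} with $W=1+24\eta/(1-\gamma)$. For the first bound, use $\Sigma\preceq S/(1-\gamma)$ and the convexity of $\norm\cdot_S^2$.
\end{proof}

\subsection{Iterate averaging}

With replacement, the leading error of the averaged iterate comes from the average of the noise vectors $\xi_{i_t}$ \citep{polyak1992}. Over complete epochs this average is exactly zero. What remains is the fluctuation of the matrices, which the next lemma bounds in terms of the dissipation $D$. The proof is in \cref{app:fluct}. In this subsection we assume $\mu>0$ and write $\kappa\eqq\lr/\mu$.

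\begin{lemma}\label{lem:fluct}
Under \cref{ass:var}, for one epoch from a fixed starting point and any $W\ge1$, the vector $m\eqq\sum_{t<n}(A_{i_t}-A)x_t$ satisfies
\[
    \E\norm m_{S^{-1}}^2\le6n\kappa\int_0^1D(s)\,ds .
\]
\end{lemma}

\begin{theorem}\label{thm:avg}
Under \cref{ass:var}, let $T=nK$ and $\eta=\Lambda/(\mu T)$, where $1\le\Lambda\le T/(60\kappa)$. Run $2K$ epochs of random reshuffling, and let $\hat\theta\eqq\frac1T\sum_{t=T}^{2T-1}\theta_t$. Then
\[
    \E\norm{\hat\theta-\theta^*}_S^2
    =O\bigg(\Big(1+\frac\kappa n\Big)\mu R^2e^{-\Lambda}
    +\frac{\sigma^2}{\mu T}\Big(\frac1\Lambda+\frac{\Lambda\kappa}n\Big)\bigg).
\]
In particular, if $n\ge3600\kappa$, then $\Lambda=\sqrt{n/\kappa}$ gives error $O\big(\mu R^2e^{-\sqrt{n/\kappa}}+\sqrt{\kappa/n}\cdot\sigma^2/(\mu T)\big)$.
\end{theorem}

\begin{proof}
We have $\eta\le1/(60\lr)$, so \cref{thm:general} applies with $W\le1.1$. Both $\E\norm{x_T}^2$ and $\E\norm{x_{2T}}^2$ are thus at most $Q\eqq e^{-\Lambda}R^2+20\eta\sigma^2/\mu$. By \cref{eq:epoch},
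\[
    \sum_{k=K+1}^{2K}\mathcal D_k\le\frac Q{\eta n}+20K\eta\sigma^2 .
\]
Let $\hat x\eqq\hat\theta-\theta^*$, and let $m_k$ be the vector of \cref{lem:fluct} for epoch $k$. Summing the recursion over the last $K$ epochs, and using $\sum_i\xi_i=0$, gives
\[
    TA\hat x=\frac{x_T-x_{2T}}\eta-\sum_{k=K+1}^{2K}m_k .
\]
Since $\norm{\hat x}_S^2=\ip{\hat x}{A\hat x}$, we have $\norm{\hat x}_S\le\norm{A\hat x}_{S^{-1}}$. By \cref{lem:fluct},
\begin{align*}
    \E\norm{\hat x}_S^2
    &\le\frac{8Q}{\mu\eta^2T^2}+\frac{2K}{T^2}\cdot6n\kappa\Big(\frac Q{\eta n}+20K\eta\sigma^2\Big)\\
    &=\Big(\frac8{\Lambda^2}+\frac{12\kappa}{n\Lambda}\Big)\mu Q+\frac{240\kappa}n\,\eta\sigma^2 .
\end{align*}
It remains to substitute the value of $Q$, and to use $\eta\sigma^2=\Lambda\sigma^2/(\mu T)$ and $\Lambda\ge1$.
\end{proof}

Sampling with replacement admits no such gain. Take $d=1$ and $A_i=1$, so that $\mu=\kappa=1$. For any step size we have $\hat x=(1-c)x_0+\sum_{t<2T}c_t\xi_{i_t}$, with deterministic coefficients $c_t$ whose sum is $c$. With independent indices,
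\[
    \E\hat x^2\ge(1-c)^2R^2+\frac{c^2\sigma^2}{2T}\ge\frac14\min\Big\{R^2,\frac{\sigma^2}{2T}\Big\}.
\]
\cref{thm:avg} is consistent with the few-epoch lower bound of \citet{safran2021}, which concerns the last iterate.

\section{Lower Bounds}

This section shows that both appearances of $\gamma$ in the last-iterate guarantee of \cref{thm:td} are necessary. In the first two subsections, all constants, including those in $O(\cdot)$, are absolute.

\subsection{Divergence on a three-state chain}

The buffer consists of the transitions $1\to2$, $2\to3$ and $3\to1$, indexed by their starting states. For a parameter $0\le\varepsilon\le0.4$, state $k$ has features $f_k/\sqrt2$, where
\[
    f_1=(1,1),\qquad f_2=(1+\varepsilon,0),\qquad f_3=(1,-1).
\]
Each state is entered once and left once, so \cref{ass:td} holds, and $\Sigma\succ0$. Write the rewards as $\tilde r_k/\sqrt2$, and put $a\eqq\eta/2$ and $h_k\eqq f_k-\gamma f_{k+1}$, with indices modulo three. We assume $0<a\le1/2$. Transition $k$ performs the update
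\[
    \theta\leftarrow(I-aM_k)\theta+a\tilde r_kf_k,\qquad\text{where }M_k\eqq f_kh_k\T .
\]

\begin{lemma}\label{lem:three}
One epoch started at $\theta$ ends at a point with mean $\theta-aG\theta+a\sum_k\tilde r_kv_k$, where $G\eqq\sum_kv_kh_k\T$ and
\[
    v_k\eqq f_k-\frac a2\sum_{i\neq k}M_if_k+\frac{a^2}6\sum_{(i,j):\,\{i,j,k\}=\{1,2,3\}}M_iM_jf_k .
\]
Let $p$ and $q$ be the values of $v_1-v_2$ and $v_3-v_2$ at $\varepsilon=0$ and $\gamma=1$. Then $p+q=O(a)$ and $\det[p,q]\le-a/3$.
\end{lemma}

\begin{proof}
Expand the composition of the three updates, and group the terms by their earliest transition $k$. A given pair of transitions appears in a given order with probability $1/2$, and a given triple with probability $1/6$. This proves the formula for the mean.

At $\varepsilon=0$ and $\gamma=1$ we have $h_1=h_2=(0,1)$ and $h_3=(0,-2)$. Substituting gives
\[
    v_1=f_1-\Big(\frac a2-\frac{a^2}3\Big)f_2+af_3,\qquad
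    v_2=f_2,\qquad
    v_3=f_3+\frac a2f_1+\Big(\frac a2-\frac{a^2}6\Big)f_2 .
\]
Hence $p=(\frac a2+\frac{a^2}3,\,1-a)$ and $q=(a-\frac{a^2}6,\,-1+\frac a2)$. Their sum is $O(a)$, and
\[
    \det[p,q]=-\Big(\frac a2+\frac{a^2}3\Big)\Big(1-\frac a2\Big)-(1-a)\Big(a-\frac{a^2}6\Big)\le-\frac{3a}8 .
    \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:diverge}
There are constants $C,c>0$ such that the following holds whenever $C\sqrt{1-\gamma}\le\eta\le1$. Take the buffer above with $\varepsilon=\sqrt{1-\gamma}$ and zero rewards, and let $\theta_0=(1,0)$. Then reshuffled TD(0) satisfies
\[
    \liminf_{K\to\infty}\frac1K\log\norm{\theta_{3K}}\ge c\,\eta^2\sqrt{1-\gamma}
    \qquad\text{almost surely}.
\]
With replacement, $\E\norm{\theta_t}^2\to0$ on the same buffer for every $\eta\in(0,1)$.
\end{theorem}

\begin{proof}
The last statement follows from the recap in Section~3.1, since $\lc=2$, $\mu>0$ and $\sigma=0$. For the first, note that $\varepsilon\le2a/C\le1/C$. By taking $C$ large, we may assume that $\varepsilon$ and $\varepsilon/a$ are smaller than any given constant.

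\emph{The mean grows.} Since $\gamma=1-\varepsilon^2$, the vectors $h_1,h_2,h_3$ equal $(-\varepsilon,1)$, $(\varepsilon,1)$, $(0,-2)$ up to $O(\varepsilon^2)$. The two columns of $G$ are therefore $-\varepsilon p+O(\varepsilon^2)$ and $p-2q+O(\varepsilon)$. By \cref{lem:three},
\[
    \det G=2\varepsilon\det[p,q]+O(\varepsilon^2)\le-a\varepsilon/3 .
\]
So $G$ has real eigenvalues of opposite signs. As $\norm G=O(1)$, the negative one is at most $-c_1a\varepsilon$ for a constant $c_1>0$. Let $\Phi$ denote the random matrix of one epoch. Then $\E\Phi=I-aG$ has an eigenvalue $\rho\ge1+c_1a^2\varepsilon$.

\emph{An invariant cone.} For each of the six orders, $\Phi$ is a polynomial in $(a,\varepsilon)$ that equals $I$ at $a=0$. At $\varepsilon=0$ its three factors are upper triangular, with diagonals $(1,1-a)$, $(1,1)$ and $(1,1-2a)$. Hence, for every order,
\begin{equation}\label{eq:Phi}
    \Phi=\begin{pmatrix}1&O(a)\\0&(1-a)(1-2a)\end{pmatrix}+O(a\varepsilon).
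\end{equation}
Consider the cone $\mathcal C\eqq\{(\alpha,\beta):\alpha>0,\ |\beta|\le C_1\varepsilon\alpha\}$. Here $C_1$ is a large constant, chosen before $C$, so we may assume $C_1\varepsilon\le1$. Let $\theta=(\alpha,\beta)\in\mathcal C$ and $\Phi\theta=(\alpha^+,\beta^+)$. By \cref{eq:Phi},
\[
    |\beta^+|\le(1-a)C_1\varepsilon\alpha+O(a\varepsilon)\alpha\le(1-a/2)C_1\varepsilon\alpha
\]
if $C_1$ is large enough. With $C_1$ now fixed, \cref{eq:Phi} also gives $\norm{\Phi\theta-\theta}=O(a\varepsilon)\alpha$. In particular $\alpha^+\ge(1-a/2)\alpha$, and so $\Phi\theta\in\mathcal C$. Since $\theta_0\in\mathcal C$, every $\theta_{3k}$ lies in $\mathcal C$.

\emph{Almost sure growth.} Let $u$ be a left eigenvector of $\E\Phi$ for $\rho$. It satisfies $u_1\,\E\Phi_{12}=(\rho-\E\Phi_{22})u_2$. By \cref{eq:Phi}, $\E\Phi_{12}=O(a)$ and $\rho-\E\Phi_{22}\ge a/2$, so we may take $u_1=1$ and $u_2=O(1)$. Then $\ip u\theta\ge\alpha/2$ for $\theta=(\alpha,\beta)\in\mathcal C$. The ratios
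\[
    X_k\eqq\frac{\ip u{\theta_{3k}}}{\ip u{\theta_{3(k-1)}}}
\]
therefore satisfy $|X_k-1|=O(a\varepsilon)$, and their conditional mean given the earlier epochs is $\rho$. Using $\log X\ge(X-1)-(X-1)^2$ for $X\ge1/2$, the conditional mean of $\log X_k$ is at least
\[
    c_1a^2\varepsilon-O(a^2\varepsilon^2)\ge c_1a^2\varepsilon/2 .
\]
The strong law for bounded martingale differences gives $\liminf_K\frac1K\log\ip u{\theta_{3K}}\ge c_1a^2\varepsilon/2$ almost surely, and the theorem follows.
\end{proof}

The divergence extends to every buffer size $n>3$. Add self-loops at a new state whose feature is a third coordinate vector. They do not affect the first two coordinates, and the relative order of the original transitions remains uniform.

\subsection{The error floor}

\begin{theorem}\label{thm:bias}
There is a constant $c>0$ such that the following holds whenever $1-\gamma\le c$ and $\eta\le\sqrt{1-\gamma}/170$. Take the buffer above with $\varepsilon=0$ and $\tilde r=(1,-2,1)$. From every starting point, reshuffled TD(0) satisfies
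\[
    \lim_{K\to\infty}\norm{\E\theta_{3K}-\theta^*}\ge\frac{c\,\eta}{1-\gamma}.
\]
\end{theorem}

\begin{proof}
Since $\sum_k\tilde r_kf_k=0$, we have $\theta^*=0$. \cref{thm:td} with zero rewards, together with Jensen's inequality, shows that $\norm{I-aG}<1$. By \cref{lem:three}, $\E\theta_{3K}$ thus converges to the solution $(\alpha,\beta)$ of $G\theta=\sum_k\tilde r_kv_k$.

Let $\nu\eqq1-\gamma$. Each $v_k$ differs from its value at $\gamma=1$ by $O(a\nu)$, so $\sum_k\tilde r_kv_k=p+q+O(a\nu)$. The first column of $G$ is $O(\nu)$ and the second is $p-2q+O(\nu)$. Hence $|\det G|=O(\nu)$. By Cramer's rule and $p+q=O(a)$,
\[
    \alpha\det G=\det[p+q,\,p-2q]+O(a\nu)=-3\det[p,q]+O(a\nu)\ge a/2
\]
for small enough $\nu$. Therefore $|\alpha|=\Omega(a/\nu)$.
\end{proof}

This buffer has $\sigma^2=2/3$ and $\lambda_{\min}(\Sigma)=1/3$. For $\eta\ge1-\gamma$, \cref{thm:td,thm:bias} together show that the long-run mean squared error of reshuffling at the ends of epochs is $\Theta(\eta^2/(1-\gamma)^2)$. With replacement it is $O(\eta/(1-\gamma))$, by \cref{eq:iid}.

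\subsection{General systems and fixed orders}

We conclude with two further examples, whose proofs are in \cref{app:lower}. The first shows that the step size of \cref{thm:general} is optimal up to a constant, so the row variance cannot be dropped from \cref{ass:var}.

\begin{proposition}\label{prop:general}
Let $\lr/\lc$ be an integer. There is a system with $\sigma=0$ and $\mu>0$ that satisfies \cref{ass:var}, and a starting point, such that under random reshuffling $\norm{\E x_{nK}}\to\infty$ for every $\eta$ with $8/\sqrt{\lc\lr}<\eta\le1/\lc$.
\end{proposition}

The second shows that no analysis that is valid for every order can go beyond step sizes $O(1/n)$.

\begin{proposition}\label{prop:cyclic}
For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. For every even $n$ there is a buffer satisfying \cref{ass:td}, and an order of its transitions, for which the matrix of one TD(0) epoch has spectral radius greater than one whenever $C_\gamma/n\le\eta\le1$.
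\end{proposition}

\appendix

\section{Averaging proofs}\label{app:fluct}

\begin{proof}[Proof of \cref{lem:fluct}]
Let $C_j\eqq A_j-A$. Then $\sum_jC_j=0$, and since centering only decreases second moments,
\[
    \sum_jC_j\T C_j\preceq n\lc S,\qquad\sum_jC_jC_j\T\preceq n\lr S .
\]
For $U\not\ni j$, define
\[
    Z_{U,j}\eqq C_j\Big(z_{U,j}(\tau_j)-\int_0^1z_{U,j}(s)\,ds\Big).
\]
This vector has mean zero given all arrival times other than $\tau_j$. Sample $j$ is processed at the point $z_{\emptyset,j}(\tau_j)$, and $z_{\emptyset,j}=x-y_{\{j\}}$. Using $\sum_jC_j=0$, we obtain
\begin{equation}\label{eq:split}
    m=\sum_jZ_{\emptyset,j}-\int_0^1\sum_jC_jy_{\{j\}}(s)\,ds .
\end{equation}

For the second term, the block matrix $S^{-1/2}[C_1,\dots,C_n]$ has squared operator norm at most $n\lr$. Also $\sum_j\E\norm{y_{\{j\}}}^2\le V\le D/\mu$, because $w\ge1$. By Jensen's inequality, the second term has mean squared $S^{-1}$-norm at most $n\kappa\int_0^1D$.

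For the first term we use a covariance identity familiar from second-moment bounds for stable algorithms \citep{bousquet2002,feldman2018}. Let $i\neq j$. The vector $Z_{\emptyset,j}-Z_{\{i\},j}$ is computed from the run $x^{-\{i,j\}}$ and from $\tau_j$, so it does not depend on $\tau_i$. Its expected inner product with $Z_{\emptyset,i}$ is therefore zero. In the same way, $Z_{\emptyset,i}-Z_{\{j\},i}$ has zero expected inner product with $Z_{\{i\},j}$. Hence
\[
    \E\ip{Z_{\emptyset,i}}{Z_{\emptyset,j}}=\E\ip{Z_{\{j\},i}}{Z_{\{i\},j}}
    \le\tfrac12\E\norm{Z_{\{j\},i}}^2+\tfrac12\E\norm{Z_{\{i\},j}}^2 .
\]
Bounding the conditional variance by the second moment, and then using \cref{eq:zy}, gives
\[
    \E\norm{Z_{U,j}}^2\le\int_0^1\E\norm{C_jz_{U,j}}^2
    \le2\int_0^1\E\big[\norm{C_jy_U}^2+w\norm{C_jy_{U\cup\{j\}}}^2\big].
\]
Since $w\ge1$, \cref{eq:pairing} now yields
\[
    \E\Big\|\sum_jZ_{\emptyset,j}\Big\|^2
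    \le\sum_j\sum_{U\not\ni j,\ |U|\le1}\E\norm{Z_{U,j}}^2
    \le2\int_0^1\sum_Uw^{|U|}\sum_j\E\norm{C_jy_U}^2
    \le2n\lc\int_0^1D .
\]
The first term of \cref{eq:split} thus has mean squared $S^{-1}$-norm at most $2n\kappa\int_0^1D$. The lemma follows from $\norm{u-v}^2\le2\norm u^2+2\norm v^2$.
\end{proof}

\section{Auxiliary lower bounds}\label{app:lower}

\begin{proof}[Proof of \cref{prop:general}]
After rescaling the matrices and the step size, we may assume $\lc=2$ and $\lr=2m$ for an integer $m$. The range of step sizes becomes $4/\sqrt m<\eta\le1/2$. Let $n=2m$, and let $e_0,\dots,e_m$ be the standard basis of $\R^{m+1}$. Take all $b_i=0$, and for $k\in[m]$ set
\[
    A_{k,\pm}\eqq\frac In\pm\frac{N_k}{\sqrt n},
    \qquad N_k\eqq e_ke_0\T-\sqrt m\,e_0e_k\T .
\]
Then $S=I/n$. We have $N_k\T N_k=e_0e_0\T+me_ke_k\T$ and $N_kN_k\T=e_ke_k\T+me_0e_0\T$. Hence $\frac1m\sum_kN_k\T N_k=I$ and $\frac1m\sum_kN_kN_k\T\preceq mI$. The cross terms cancel between the two signs, so \cref{ass:var} holds with $\lc=2$ and $\lr=2m$.

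Write each update as $\alpha(I\mp\beta N_k)$, with $\alpha=1-\eta/n$ and $\beta=\eta/(\alpha\sqrt n)$. Let $\Phi$ be the matrix of one epoch, and expand $\ip{e_0}{\Phi e_0}$ into monomials. A nonzero monomial is a sequence of excursions $e_0\to e_k\to e_0$. Each excursion uses both $(k,+)$ and $(k,-)$, and contributes the positive factor $\beta^2\sqrt m$. Keeping only the monomials with at most one excursion, we get for every order
\[
    \ip{e_0}{\Phi e_0}\ge\alpha^n\big(1+m\beta^2\sqrt m\big)
    \ge(1-\eta)\Big(1+\frac{\eta^2\sqrt m}2\Big)>(1-\eta)(1+2\eta)\ge1 .
\]
Exchanging the positions of $(k,+)$ and $(k,-)$ conjugates $\Phi$ by the reflection $e_k\mapsto-e_k$. It follows that $\E\ip{e_k}{\Phi e_0}=0$ for $k\ge1$. So $\E\Phi\,e_0=\rho e_0$ with $\rho>1$, and the starting point $x_0=e_0$ gives $\E x_{nK}=\rho^Ke_0$.
\end{proof}

\begin{proof}[Proof of \cref{prop:cyclic}]
Take two states with features $\phi_1=(\gamma/4,\gamma/4)$ and $\phi_2=(1,0)$. An epoch processes $m=n/2$ copies of the transition $1\to2$, followed by $m$ copies of $2\to1$. \cref{ass:td} holds, and the two rank-one matrices $A_1,A_2$ have traces
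\[
    c_1=-\gamma^2/8<0,\qquad c_2=1-\gamma^2/4\in(0,1).
\]
By \cref{lem:td}, $A_1+A_2$ has a positive definite symmetric part. Therefore
\[
    \Delta\eqq\det(A_1+A_2)=c_1c_2-\tr(A_1A_2)>0 .
\]
Since $A_i^2=c_iA_i$, we have $(I-\eta A_i)^m=I-u_iA_i$ with $u_i\eqq(1-(1-\eta c_i)^m)/c_i$. The matrix $\Phi$ of one epoch thus has trace
\[
    \tr\Phi=2-u_2c_2-u_1\big(c_1(1-u_2c_2)+u_2\Delta\big).
\]
For $\eta\le1$ we have $u_1\ge\eta m$ and $0\le1-u_2c_2\le e^{-c_2\eta m}$. As $\eta m\to\infty$, the factor multiplying $u_1$ tends to $\Delta/c_2>0$. Hence $\tr\Phi<-2$ once $\eta n$ exceeds a constant $C_\gamma$. As $\Phi$ is a $2\times2$ matrix, it then has an eigenvalue of modulus greater than one.
\end{proof}

\end{document}
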